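# Adaptive Seed Minimization in $r$ Rounds: The Gap under Independent Cascades Is $\eta^{\Theta(1/r)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for a policy that activates $\eta$ users of a social network with the fewest seeds in expectation. A sequential policy waits for a whole cascade after every seed. We study the cost of using only $r$ batches, whose sizes may depend on earlier feedback.

For the independent cascade model with unit seed costs, on every directed network, we give a polynomial-time policy that always reaches the threshold in $r$ batches. It uses $O(r\,\eta^{9/(r+8)})$ times as many seeds as the optimal sequential policy. Conversely, on a family of networks with at most $2\eta$ nodes, every $r$-batch policy loses a factor $\Omega(\eta^{1/(r+42)}/r)$. The worst-case gap is therefore $\eta^{\Theta(1/r)}$ up to factors polynomial in $r$, and $\Theta(\ln\eta/\ln\ln\eta)$ batches are necessary and sufficient for a ratio polylogarithmic in $\eta$. The main tool is a new inequality for directed percolation, which limits how much observing a cascade can help in choosing further seeds.

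## 1 Introduction

An advertiser who gives away samples in order to reach $\eta$ users can save many of them by watching each cascade before choosing the next recipient. Tang et al. [14] made this approach efficient. Their algorithm ASTI selects one seed per round and has ratio $O(\ln^2\eta)$. It may need $\eta$ rounds, and each round lasts as long as a word-of-mouth cascade.

Tang et al. also proposed a batched version. They pointed out that its guarantee does not compare it with the best sequential policy, because the gap between batched and sequential seeding was unknown. We study this gap as a function of the number of rounds.

For covering problems with *independent* items and goal value $Q$, using $r$ rounds costs a factor of roughly $Q^{1/r}$ [1, 9]. Cascades are dependent, since they share edges and a failed cascade blocks later ones. The general bound that applies to them gives a logarithmic ratio with $O(\ln^2 n)$ rounds on $n$ nodes [8]. It does not give a guarantee for a fixed number of rounds.

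We make the following contributions, all for the independent cascade model.

- **A policy for every number of rounds.** Greedy coverage of multi-root reverse reachable sets, with a geometric schedule of batch sizes, has ratio $O(r\,\eta^{9/(r+8)})$ against the sequential optimum (Theorem 3.1). The ratio does not depend on $n$. In particular, $O(\ln\eta/\ln\ln\eta)$ rounds suffice for the ratio $O(\ln^2\eta)$ of ASTI.
- **An inequality on the value of feedback.** Suppose that a seed set chosen after seeing the cascade of $S$ newly activates a target with probability $\varepsilon$. Then the same random set, used in an independent realization, adds at least $\varepsilon^9$ to the probability that $S$ activates the target (Theorem 3.3).
- **A lower bound of the same form.** Even with unlimited computation, $r$ rounds can cost a factor $\Omega(\eta^{1/(r+42)}/r)$ (Theorem 4.1).

We do not determine the constant in the exponent, and the absolute constant in the upper bound is large. The results are theoretical, and we report no experiments.

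## 2 Preliminaries

| Notation | Description |
|---|---|
| $G=(V,E)$, $n$, $m$ | the network and its numbers of nodes and edges |
| $G-X$ | the subgraph induced by $V\setminus X$ |
| $S\to T$ | some live path leads from $S$ to $T$ |
| $I(S)$ | the number of nodes reachable from $S$ |
| $G_i$, $\eta_i$ | the residual graph and the shortfall before round $i$ |
| $\mathrm{OPT}$, $\mathrm{OPT}_r$ | the sequential optimum and the $r$-round optimum |

### 2.1 Influence Propagation and Realization

In the independent cascade (IC) model [12], each directed edge $e$ is *live* with probability $p(e)$, independently of the others. The *cascade* of $S$ is the set of nodes reachable from $S$ by live paths, including $S$ itself. Seeding $S$ activates its cascade. We assume $n\ge2$.

A policy observes the active nodes and the status of every edge leaving them. We use one standard fact throughout. Given these observations and the active set $X$, no live edge leaves $X$, and the edges of $G-X$ are still independent with their original probabilities.

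### 2.2 Adaptive Seed Minimization in Rounds

**Definition 2.1.** Let $\eta\le n$ be a positive integer. A policy is *feasible* if it activates at least $\eta$ nodes under every realization. $\mathrm{OPT}(G,\eta)$ is the least expected number of seeds of a feasible policy. An *$r$-round policy* selects at most $r$ batches and receives feedback only between batches. $\mathrm{OPT}_r(G,\eta)$ is the optimum over feasible $r$-round policies.

We put $\mathrm{OPT}(G,\eta)=0$ for $\eta\le0$. If $X$ is the active set produced by any policy, then

$$
\mathbb E\big[\mathrm{OPT}(G-X,\eta-|X|)\big]\le \mathrm{OPT}(G,\eta). \tag{1}
$$

To see this, run an optimal policy on the same realization. Given the observations on $X$, it induces a policy on $G-X$ that activates at least $\eta-|X|$ nodes. Now average its conditional cost.

### 2.3 Multi-Root Reverse Reachable Sets

For $\lambda>0$, add to $G$ a *sink* $z$, which cannot be seeded, and an edge of probability $1-e^{-1/\lambda}$ from every node to $z$. Then

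$$
F_\lambda(S):=\Pr[S\to z]=\mathbb E\big[1-e^{-I(S)/\lambda}\big].
$$

For $\lambda=\eta$, we call the random set $\{v\in V: v\to z\}$ an *mRR-set*. This is the multi-root reverse reachable set of [14], except that the roots are drawn independently. It can be sampled in $O(m+n)$ time. With the same sink, define

$$
\delta(S):=\max_{v\in V}\Pr[v\to z,\ S\not\to z].
$$

This is the largest marginal gain on top of $S$ *before* the cascade of $S$ is observed.

### 2.4 Existing Solutions

The sequential greedy policy was analyzed by Golovin and Krause [11], and its ratio is now known to be $O(\ln\eta)$ [2]. These analyses use the fact that a large shortfall implies a large marginal gain *after* the feedback is seen. A batch controls only the average of each gain over all possible feedback.

**Example 2.2.** A hub has edges of probability $1-1/a$ to the leaders of $a$ groups. Each group has $P$ nodes and is fully activated by its leader. Let $\eta=aP$, so that $\mathrm{OPT}\le2$. On top of the hub, every node has expected marginal spread at most $P/a$. Yet with probability at least $1-1/e$, the feedback reveals a node whose marginal spread is $P$.

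Each node is rarely useful here, but some node usually is. The known general remedy is to repeat batches until no useful node remains [3, 8], which takes a number of rounds that grows with $n$. We show that under the IC model one batch already leaves a small expected shortfall.

## 3 Our Solution

### 3.1 Algorithmic Framework

In each round, Algorithm 1 seeds a prescribed fraction of the current shortfall. The fraction grows geometrically and reaches $1$ in the last round. The algorithm uses only the active sets and does not need to know $\mathrm{OPT}$.

> **Algorithm 1.** Input: $G$, $\eta$, $r$.
>
> 1. Set $\theta=\eta^{1/(r+8)}$, $G_1=G$ and $\eta_1=\eta$.
> 2. For $i=1,\dots,r$, as long as $\eta_i>0$:
>    1. Set $b_i=\lceil\eta_i/\theta^{\,r-i}\rceil$.
>    2. Sample $\lceil4b_i(b_i+2)\ln n\rceil$ independent mRR-sets of $(G_i,\eta_i)$.
>    3. Choose $b_i$ distinct nodes of $G_i$, each covering the most sets not yet covered.
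>    4. Seed them and observe the set $X$ of newly active nodes.
>    5. Set $G_{i+1}=G_i-X$ and $\eta_{i+1}=\max\{\eta_i-|X|,0\}$.

**Theorem 3.1.** *For every IC network, threshold $\eta$ and integer $r\ge1$, Algorithm 1 is a feasible $r$-round policy. It runs in $O(r\eta^2(m+n)\ln n)$ time, and its expected number of seeds is at most*

$$
C\,r\,\eta^{9/(r+8)}\cdot\mathrm{OPT}(G,\eta),
$$

*where $C$ is an absolute constant.*

All proofs are in Appendix B. Substituting $r=\lceil 9\ln\eta/(\varepsilon\ln\ln\eta)\rceil$ gives the following.

**Corollary 3.2.** *For every fixed $\varepsilon>0$, the ratio $O(\ln^{1+\varepsilon}\eta)$ is achievable in polynomial time with $O(\ln\eta/\ln\ln\eta)$ rounds.*

For comparison, no polynomial-time policy has ratio $(1-\varepsilon)\ln\eta$, with any number of rounds, under a standard complexity assumption [14].

### 3.2 The Value of Feedback

The next theorem bounds the effect seen in Example 2.2 on all networks.

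**Theorem 3.3.** *Let $S$ and $T$ be node sets of an IC network, and let $A$ be the cascade of $S$. For a fixed node set $U$, put $D(U)=\Pr[U\to T,\ S\not\to T]$. Then every map $A\mapsto U(A)$ satisfies*

$$
\Pr\big[U(A)\to T,\ S\not\to T\big]^{9}\ \le\ \mathbb E\big[D(U(A))\big].
$$

On the left, $U(A)$ is used in the realization for which it was chosen. On the right, it is used in an independent one. The inequality has no dependence on the size of the network or on the number of candidate sets.

The proof conditions on one edge entering $T$ at a time. A correlation inequality of van den Berg, Häggström and Kahn [4] shows that each step incurs only a second-order loss. The concavity of $\sqrt{\Pr[S\not\to T]}$ pays for that loss.

### 3.3 From a Policy to a Single Set

Theorem 3.3 concerns one set chosen after the feedback, whereas the optimal policy continues adaptively. We therefore need a single set that makes a constant fraction of the policy's progress. The first step is to bound how much the steps of a policy overlap when they are replayed in an independent realization.

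A *schedule* for a target set $T$ is a finite rooted tree. Each vertex $h$ carries a visited set $B_h$, disjoint from $T$, and a seed set $U_h$, disjoint from $B_h$. The root has $B_h=\emptyset$, and the children of $h$ have distinct visited sets containing $B_h$.

A run starts at the root. At $h$, it draws the cascade $C$ of $U_h$ in $G-B_h$. If $C$ meets $T$, the run succeeds and stops. Otherwise it moves to the child with visited set $B_h\cup C$, or stops if there is none.

Let $P(h)$ be the probability of reaching $h$. On one common realization of $G$, let $Z_h$ be the event that $U_h\to T$ in $G-B_h$, and put $\rho_h=\Pr[Z_h]$. Write $h\prec h'$ if $h$ is a proper ancestor of $h'$.

**Lemma 3.4.** *Every schedule satisfies*

$$
\sum_{h\prec h'}P(h')\Pr[Z_h\cap Z_{h'}]\ \le\ 4\sum_hP(h)\,\rho_h\ln\frac1{\rho_h}.
$$

The lemma lets us merge many small steps into one larger step at almost the same gain per seed. Repeating the merger gives the following.

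**Lemma 3.5.** *Let $c_0=80^{-4}$. Every instance $(G,\eta)$ has a set $U\subseteq V$ with $|U|\le4\,\mathrm{OPT}(G,\eta)$ and $F_\eta(U)\ge c_0$.*

### 3.4 Theoretical Analysis

**Lemma 3.6.** *The set $S$ chosen by one round of Algorithm 1 with batch size $b$ satisfies $\mathbb E[\delta(S)]\le3/b$ in the instance of that round.*

Combining the last three results gives the guarantee for one batch.

**Theorem 3.7.** *There is an absolute constant $C_1\ge1$ such that one round with batch size $b\le\eta$ on an instance $(G,\eta)$ leaves an expected shortfall of at most*

$$
C_1\,\eta\,\big(\mathrm{OPT}(G,\eta)/b\big)^{1/9}.
$$

Theorem 3.1 follows by applying this bound in every round. The residual optimum may be very large after unlikely feedback. Making $b_i$ proportional to $\eta_i$ allows Hölder's inequality to absorb these cases.

## 4 A Lower Bound

**Theorem 4.1.** *There is an absolute constant $a_0$ with the following property. For all integers $r\ge1$ and $a\ge a_0r$, there is an acyclic IC network with $\eta=a^{r+42}$ and $n\le2\eta$ on which*

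$$
\mathrm{OPT}\le e(r+1)\qquad\text{and}\qquad\mathrm{OPT}_r\ge\tfrac3{16}\,\eta^{1/(r+42)}.
$$

The construction nests Example 2.2 to depth $r$, so that each round reveals one more level of the failures. Hiding an uncovered part in this way is familiar from stochastic covering [1, 10].

The obstacle in a network is that every node can be seeded. If one node activated a whole subtree, a policy could seed it and skip the remaining levels. We replace such a node by a critical branching process started from many individuals. With high probability it either dies out or covers the whole subtree, and a few extra seeds have little effect on it.

For a constant $c$, take $a=\lceil r^{c+2}\rceil$ and let $r$ grow. Then $r=\Theta(\ln\eta/\ln\ln\eta)$, and the gap exceeds $\ln^c\eta$. Together with Corollary 3.2, this gives the following.

**Corollary 4.2.** *In the worst case over IC networks, $\Theta(\ln\eta/\ln\ln\eta)$ rounds are necessary and sufficient for a ratio polylogarithmic in $\eta$.*

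## 5 Additional Related Work

The closest results are the round tradeoffs of Agarwal, Assadi and Khanna [1] and of Ghuge, Gupta and Nagarajan [9]. They assume independent items or, in [9], an explicit list of scenarios. In their main model, a round is a fixed ordering with a stopping rule. Esfandiari, Karbasi and Mirrokni [8] handle general adaptive submodular objectives with polylogarithmically many rounds. Geometric schedules also appear in multi-pass set cover [6].

For influence maximization with the same feedback, Chen and Peng [7] bounded the gap between static and adaptive policies on several graph classes. De Azevedo and Hennebelle [3] proved an $O(\log n/\log\log n)$ bound on general directed graphs. For undirected graphs they used percolation inequalities, including one conjectured by Kozma and Nitzan [13], and they asked for directed analogues. Theorem 3.3 and Lemma 3.4 are different inequalities that serve a similar purpose on directed graphs. Their proofs use induction on the edges entering a set, a device also used in [4]. Reverse reachable sets are due to Borgs et al. [5].

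## 6 Conclusion

Under independent cascades, restricting adaptive seed minimization to $r$ batches costs a worst-case factor $\eta^{\Theta(1/r)}$, up to factors polynomial in $r$. A greedy policy on mRR-sets attains a bound of this form. For large $r$, the optimal exponent lies between about $1/r$ and $9/r$. Its exact value remains open, as does the best exponent in Theorem 3.3.

## Appendix A: Correlation and Concentration Bounds

**Lemma A.1** ([4]; the directed case is in its Section 3). *Let $A$ be the cascade of $S$ in an IC network, and suppose $\Pr[A\cap T=\emptyset]>0$. Conditioned on $A\cap T=\emptyset$, any two non-increasing functions of $A$ have nonnegative covariance.*

The statement in [4] has one source. The version above follows by joining a new source to $S$ with edges of probability $1$.

**Lemma A.2** (Chernoff bound). *A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.*

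## Appendix B: Proofs

We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$.

### Proof of Theorem 3.3

Let $Q=\Pr[A\cap T=\emptyset]$. For a set $X$ disjoint from $T$, let $\rho_U(X)$ be the probability that $U\setminus X\to T$ in $G-X$. If $A$ misses $T$, every live path to $T$ avoids $A$. Hence

$$
D(U)=\mathbb E[\rho_U(A);\,A\cap T=\emptyset]. \tag{2}
$$

Define

$$
\psi(\rho,D)=\rho^{9/8}D^{-1/8},\qquad \psi(0,0)=0,\qquad
\Phi(X)=\max_{U:\,D(U)>0}\psi\big(\rho_U(X),D(U)\big),
$$

where an empty maximum is $0$. The function $\psi$ is convex, since it is the perspective of $x^{9/8}$. Both $\rho_U$ and $\Phi$ are non-increasing in $X$. By (2), if $D(U)=0$, then $\rho_U(A)=0$ for every possible $A$ that misses $T$.

We claim that

$$
\Sigma:=\mathbb E[\Phi(A);\,A\cap T=\emptyset]\ \le\ \sqrt Q. \tag{3}
$$

The theorem follows from (3). Indeed, $\rho_U(A)\le\Phi(A)^{8/9}D(U)^{1/9}$, so Hölder's inequality gives

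$$
\Pr[U(A)\to T,\ S\not\to T]
=\mathbb E[\rho_{U(A)}(A);\,A\cap T=\emptyset]
\le\Sigma^{8/9}\,\mathbb E[D(U(A))]^{1/9}.
$$

We prove (3) by induction on the number of edges, for all $T$ at once. We may assume $Q>0$.

**Base case.** Suppose that no edge enters $T$ from outside. Then $Q=1$, and $\rho_U(A)$ and $D(U)$ both equal the indicator of $U\cap T\ne\emptyset$. So $\Phi\le1$.

**Two smaller instances.** Otherwise take an edge $e$ from a node $u\notin T$ into $T$, and let $p$ be its probability. Instance 0 is $G-e$ with target $T$. Instance 1 is $G-e$ with target $T\cup\{u\}$. We mark their quantities by superscripts.

Let $A'$ be the cascade of $S$ in $G-e$, and put

$$
\kappa=\Pr[u\in A'\mid A'\cap T=\emptyset],\qquad M=\sqrt{1-p\kappa}.
$$

Conditioning on $e$ gives

$$
Q^1=(1-\kappa)Q^0,\qquad Q=M^2Q^0,\qquad D(U)=(1-p)D^0(U)+pD^1(U).
$$

In particular, $M>0$.

Apply Lemma A.1 in instance 0 to $\mathbf 1[u\notin A']$, paired first with $\rho^0_U$ and then with $\Phi^0$. Since $\rho^1_U\ge\rho^0_U$ on sets that miss $T\cup\{u\}$, we obtain

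$$
D^1(U)\ge(1-\kappa)D^0(U),\qquad
\mathbb E[\Phi^0(A');\,A'\cap T=\emptyset,\ u\in A']\le\kappa\Sigma^0. \tag{4}
$$

The first inequality implies $D(U)\ge M^2D^0(U)$.

**Comparing the instances.** Let $X$ be a possible value of $A'$ that misses $T$.

- If $u\notin X$, then $\Pr[A=X]=\Pr[A'=X]$ and $\rho_U(X)=(1-p)\rho^0_U(X)+p\rho^1_U(X)$. Convexity of $\psi$ gives $\Phi(X)\le(1-p)\Phi^0(X)+p\Phi^1(X)$.
- If $u\in X$, then $\Pr[A=X]=(1-p)\Pr[A'=X]$ and $\rho_U(X)=\rho^0_U(X)$. Hence $\Phi(X)\le M^{-1/4}\Phi^0(X)$.

Sum over $X$, and then use (4) and the induction hypothesis:

$$
\begin{aligned}
\Sigma&\le(1-p)\Sigma^0\big(1+\kappa(M^{-1/4}-1)\big)+p\Sigma^1\\
&\le\sqrt{Q^0}\,\Big(1-p+p\sqrt{1-\kappa}+(1-p)\kappa(M^{-1/4}-1)\Big).
\end{aligned} \tag{5}
$$

It remains to show that the last bracket is at most $M$. Put $w=\sqrt{1-\kappa}$ and $\mu=1-p+pw$. Then $M^2-\mu^2=p(1-p)(1-w)^2$, and both $\mu$ and $w$ are at most $M$. Also $1-w=\kappa/(1+w)$ and $p\kappa=1-M^2$. Therefore

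$$
M-\mu\ \ge\ \frac{p(1-p)\kappa^2}{2M(1+M)^2}
=(1-p)\kappa\,\frac{1-M}{2M(1+M)}
\ \ge\ (1-p)\kappa\,\frac{M^{-1}-1}{4}.
$$

By concavity of $x^{1/4}$, we have $(M^{-1}-1)/4\ge M^{-1/4}-1$. So (5) gives $\Sigma\le M\sqrt{Q^0}=\sqrt Q$. ∎

### Proof of Lemma 3.4

Let $\mathcal E$ be the left side, and let $J=\sum_hP(h)\rho_h\ln(1/\rho_h)$, with $0\ln(1/0)=0$. We prove $\mathcal E\le4J$ by induction on the number of edges.

If no edge enters $T$ from outside, then every $\rho_h$ is $0$ or $1$. A run never continues past a vertex with $\rho_h=1$, so $\mathcal E=0$.

Otherwise choose $e$, $u$ and $p$, and define instances 0 and 1 as in the previous proof. Call $h$ *early* if $u\notin B_h$, and *late* otherwise. Instance 0 uses the whole schedule, and instance 1 uses its early vertices.

- For early $h$, we have $P(h)=P^0(h)=P^1(h)$ and $\rho_h=(1-p)\rho_h^0+p\rho_h^1$.
- For late $h$, we have $P(h)=(1-p)P^0(h)$ and $\rho_h=\rho_h^0$.

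For early $h$, let $\Delta_h=\rho_h^1-\rho_h^0$. This is the probability that the cascade at $h$ in instance 0 contains $u$ and misses $T$.

**The change in $J$.** The second derivative of $x\ln(1/x)$ is at most $-1/\rho_h^1$ on $(0,\rho_h^1]$. Hence

$$
J\ge(1-p)J^0+pJ^1+\tfrac12p(1-p)Y,
\qquad Y=\sum_{h\text{ early}}P(h)\frac{\Delta_h^2}{\rho_h^1}. \tag{6}
$$

Terms with $\rho_h^1=0$ have $\Delta_h=0$ and are omitted.

**The change in $\mathcal E$.** Consider a pair $h\prec h'$. If both vertices are early, or both are late, the pair contributes equally to $\mathcal E$ and to $(1-p)\mathcal E^0+p\mathcal E^1$. If $h$ is early and $h'$ is late, its contribution to $\mathcal E$ is larger by

$$
p(1-p)\,P^0(h')\Pr\big[(Z_h^1\setminus Z_h^0)\cap Z^0_{h'}\big].
$$

On $Z_h^1\setminus Z_h^0$, the cascade $C$ of $U_h$ in $G-e-B_h$ misses $T$. A path witnessing $Z^0_{h'}$ lies in the same graph, because $B_h\subseteq B_{h'}$, so it must avoid $C$. Conditioning on $C$ bounds the displayed probability by $\Delta_h\rho^0_{h'}$.

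Fix an early $h$. The sum of $P^0(h')\rho^0_{h'}$ over late $h'\succ h$ is the probability that a run in instance 0 succeeds at such a vertex. Before that can happen, the cascade at some early $h''\succeq h$ must contain $u$ and miss $T$. So the sum is at most

$$
\sum_{\text{early }h''\succeq h}P(h'')\Delta_{h''}=P(h)w_h,
\qquad\text{where}\quad w_h=\Delta_h+\sum_cq_cw_c .
$$

Here $c$ ranges over the early children of $h$, and $q_c$ is the probability of moving from $h$ to $c$. Thus

$$
\mathcal E\le(1-p)\mathcal E^0+p\mathcal E^1+p(1-p)K,
\qquad K=\sum_{h\text{ early}}P(h)\Delta_hw_h. \tag{7}
$$

**A Hardy-type inequality.** We have $\sum_cq_c\le1-\rho_h^1$ and $w_c^2\ge2w_hw_c-w_h^2$. Hence

$$
\sum_cq_cw_c^2\ \ge\ w_h^2-2\Delta_hw_h+\rho_h^1w_h^2 .
$$

Multiply by $P(h)$ and sum over early $h$. The left side is then at most $\sum_hP(h)w_h^2$, so

$$
\sum_hP(h)\rho_h^1w_h^2\le2K.
$$

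Cauchy–Schwarz now gives $K^2\le2KY$, that is, $K\le2Y$. With (6), (7) and the induction hypothesis, this yields $\mathcal E\le4J$. ∎

### Proof of Lemma 3.5

Fix $\tau>0$. Let $H$ be an IC network with a distinguished node $z$ that cannot be seeded. Write $F(U)=\Pr[U\to z]$, and define

$$
\mathrm{val}(H)=\max_\pi\Big(\Pr[\pi\text{ activates }z]-\tau\,\mathbb E[\text{number of seeds of }\pi]\Big).
$$

Put $\beta(x)=20x^{1/4}$, so that $\beta(c_0)=1/4$. We prove the following statement for all $x=c_02^{-j}$ with $j\ge0$.

> $(\ast_x)$ Every $H$ with $\mathrm{val}(H)>\beta(x)$ has a seed set $U$ with $F(U)\ge x$ and $F(U)\ge(1-\beta(x))\,\tau|U|$.

**Small $x$.** Suppose $x\le\tau$. If every node had $F(\{v\})\le\tau$, then every seed would activate $z$ with conditional probability at most $\tau$, and $\mathrm{val}(H)$ would be $0$. So some singleton satisfies $(\ast_x)$.

**From $x$ to $2x\le c_0$.** Put $\beta=\beta(x)$, $\beta'=\beta(2x)$ and $d=\beta'-\beta\ge3.7x^{1/4}$. Let $\mathrm{val}(H)>\beta'$.

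Consider the following schedule with target $\{z\}$. As long as $z$ is inactive and the residual network has value above $\beta$, seed the set that $(\ast_x)$ provides for that network. These sets are nonempty, so the schedule is finite.

Let $g=\sum_hP(h)\rho_h$ be its success probability. Run an optimal policy for $H$ on the same realization. Whenever the schedule fails, this policy induces a policy on a residual network of value at most $\beta$. Hence $\mathrm{val}(H)\le g+\beta$, and so $g\ge d$.

By $(\ast_x)$,

$$
\rho_h\ge x\ \text{ for all }h,\qquad(1-\beta)\,\tau\sum_hP(h)|U_h|\le g.
$$

Simulate one run and keep each of its seed sets independently with probability $\alpha=d/(8\ln(1/x))\le1$. Let $U$ be the union of the kept sets. Bonferroni's inequality and Lemma 3.4 give

$$
\mathbb E[F(U)]\ge\alpha g-4\alpha^2g\ln(1/x)=\alpha g(1-d/2).
$$

Moreover,

$$
(1-\beta')\,\tau\,\mathbb E|U|\le\alpha g\,\frac{1-\beta'}{1-\beta}\le\alpha g(1-d).
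$$

Since $\ln(1/x)\le1.5x^{-1/4}$, some outcome $U$ satisfies

$$
F(U)-(1-\beta')\tau|U|\ \ge\ \frac{\alpha gd}{2}\ \ge\ \frac{d^3}{16\ln(1/x)}\ \ge\ \frac{3.7^3}{24}\,x\ \ge\ 2x.
$$

This proves $(\ast_{2x})$.

**Conclusion.** Let $H$ be $G$ with the sink for $\lambda=\eta$, and take $\tau=1/(3\,\mathrm{OPT})$. An optimal feasible policy activates $z$ with probability at least $1-1/e$. So $\mathrm{val}(H)\ge1-1/e-1/3>1/4$.

Now $(\ast_{c_0})$ gives a set $U$ with $F_\eta(U)\ge c_0$ and $\frac34\tau|U|\le1$. The second inequality says that $|U|\le4\,\mathrm{OPT}$. ∎

### Proof of Lemma 3.6

Let $N$ be the number of samples. The greedy gains are non-increasing and sum to at most $N$. So after $b$ choices, no node lies in more than $N/b$ uncovered samples.

Fix a set $S$ of size $b$ and a node $v$ with $\Pr[v\to z,\ S\not\to z]>2/b$. By Lemma A.2, the probability that at most $N/b$ samples contain $v$ and miss $S$ is at most $e^{-N/(4b)}\le n^{-(b+2)}$.

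There are at most $n^{b+1}$ such pairs. Hence the chosen set has $\delta(S)\le2/b$ except with probability $1/n\le1/b$. Since $\delta(S)\le1$, the lemma follows. ∎

### Proof of Theorem 3.7

Fix the batch $S$. Let $X$ be its cascade in $G$, and let $s=\max\{\eta-|X|,0\}$.

If $s>0$, let $U(X)$ be the set that Lemma 3.5 provides for $(G-X,s)$. Otherwise let $U(X)=\emptyset$. By (1), $\mathbb E|U(X)|\le4\,\mathrm{OPT}$.

Add the sink $z$ for $\lambda=\eta$, and condition on a value of $X$ with $s>0$. The sink is inactive with probability $e^{-|X|/\eta}\ge1/e$. By concavity,

$$
1-e^{-y/\eta}\ge\frac s\eta\big(1-e^{-y/s}\big)\qquad(y\ge0).
$$

So $U(X)$ then reaches $z$ with probability at least $c_0s/\eta$.

Apply Theorem 3.3 with $T=\{z\}$, choosing the empty set when $z$ is active. A union bound gives $D(U)\le|U|\,\delta(S)$. Therefore

$$
\Big(\frac{c_0\,\mathbb E[s]}{e\,\eta}\Big)^9\le4\,\mathrm{OPT}\cdot\delta(S).
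$$

Take ninth roots and average over $S$, using Jensen's inequality and Lemma 3.6. The theorem follows with $C_1=12^{1/9}e/c_0$. ∎

### Proof of Theorem 3.1

The graph $G_i$ has at least $\eta_i\ge b_i$ nodes, and $b_r=\eta_r$. So the policy is well defined and feasible. Sampling and greedy coverage take $O(b_i^2(m+n)\ln n)$ time in round $i$.

Put $k=\mathrm{OPT}(G,\eta)\ge1$ and $k_i=\mathrm{OPT}(G_i,\eta_i)$, with $\eta_i=k_i=0$ after termination. By (1), $\mathbb E[k_i]\le k$. For $i<r$, Theorem 3.7 and Hölder's inequality give

$$
\mathbb E[\eta_{i+1}]
\le C_1\,\mathbb E\big[\eta_i^{8/9}(k_i\theta^{r-i})^{1/9}\big]
\le C_1\,\mathbb E[\eta_i]^{8/9}(k\theta^{r-i})^{1/9}.
$$

Let $y_i=\mathbb E[\eta_i]/(k\theta^{r-i})$. Then

$$
y_1\le\eta/\theta^{r-1}=\theta^9,\qquad y_{i+1}\le C_1\theta\,y_i^{8/9}.
$$

By induction, $y_i\le(C_1\theta)^9$ for all $i\le r$. The expected number of seeds is therefore at most

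$$
\sum_{i=1}^r(ky_i+1)\le(C_1^9+1)\,r\,\eta^{9/(r+8)}\,k.\qquad∎
$$

### Proof of Theorem 4.1

Throughout, $a\ge a_0r$ with $a_0$ sufficiently large. Put $L=a^8$, $M=a^{30}$ and $P=a^{42}$.

**A branching estimate.** Consider the Galton–Watson process with offspring law $\mathrm{Bin}(M,1/M)$. Let $\sigma_t$ be the probability that one individual has a descendant in generation $t$. Then $\sigma_0=1$ and $\sigma_{t+1}=1-(1-\sigma_t/M)^M$. Bonferroni's inequalities give

$$
\sigma_t-\sigma_t^2/2\le\sigma_{t+1}\le\sigma_t-\sigma_t^2/4.
$$

Hence $1/(t+1)\le\sigma_t\le4/t$ for $t\ge1$.

Let $N$ be the largest integer with $(1-\sigma_L)^N\ge1/a$. Then $N\sigma_L\le\ln a$ and $N\le a^9$. Let $Z_t$ be the size of generation $t$ when the process starts from $N$ individuals. By the choice of $N$,

$$
\frac1a\le\Pr[Z_L=0]<\frac1{a(1-\sigma_L)}. \tag{8}
$$

A population smaller than $a^4$ dies within $8a^4$ generations with probability at least $1/2$. Thus

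$$
\Pr[0<Z_L<a^4]\le2N(\sigma_L-\sigma_{L+8a^4})\le8a^4N\sigma_L^2\le\frac{32\ln a}{a^4}. \tag{9}
$$

**The network.** Take a complete $a$-ary tree of depth $r$.

- Each tree vertex $x$ has a *hub* $h_x$.
- Each leaf hub has edges of probability $1$ to $P-1$ private nodes. The hub and these nodes form a *group*.
- Each non-root vertex $x$ has a *switch* $W_x$, with layers $0,\dots,L$ of $M$ nodes each. Every node has an edge of probability $1/M$ to every node of the next layer.
- The hub of the parent of $x$ has edges of probability $1$ to $N$ *entry nodes* in layer $0$ of $W_x$.
- Every node in layer $L$ of $W_x$ has an edge of probability $a^{-2}$ to each leaf hub in the subtree of $x$.

Set $\eta=a^rP$. There are at most $2a^r((L+1)M+1)\le\eta$ nodes outside the groups, so $n\le2\eta$.

A switch is *dead* if its entry nodes do not reach layer $L$. It *fails* if they do not reach all leaf hubs in its subtree.

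The number of nodes of layer $t$ reached from the entry nodes can be coupled to be at most $Z_t$. Equality holds unless two reached nodes of one layer share a live out-neighbor. Since $\mathbb E[Z_t^2]\le N^2+Nt\le2a^{18}$, this exception has probability at most $La^{18}/M=a^{-4}$.

If at least $a^4$ nodes of layer $L$ are reached, some leaf hub is missed with probability at most $a^re^{-a^2}$. Together with (8) and (9), these bounds give

$$
\frac1a\le\gamma:=\Pr[W_x\text{ is dead}]\le\Pr[W_x\text{ fails}]\le\frac1a+\frac1{a^2}. \tag{10}
$$

**A sequential policy.** Seed the root hub. After seeding $h_x$, recurse on each child of $x$ whose subtree has an inactive leaf hub. This activates all groups.

A child is visited only if its switch fails. By (10), the expected number of seeds is at most $\sum_{i=0}^r(1+1/a)^i\le e(r+1)$.

**Policies with $r$ rounds.** Fix a feasible $r$-round policy. Let $b_i$ be the size of its $i$-th batch, and let $B=\sum_ib_i$. The *region* of $x$ consists of the hubs, switches and groups of $x$ and its descendants.

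*Step 1: some vertices stay hidden.* Call the root *intact*. For $1\le i<r$, call a vertex $x$ of depth $i$ intact if:

- its parent is intact;
- $W_x$ is dead; and
- its region contains no seed of the first $i$ batches.

Let $I_i$ count the intact vertices of depth $i$.

Suppose that $x$ is intact at depth $i-1$. The switches of its children contain no active node before round $i$. Given the past and the $i$-th batch, each of them is therefore dead with probability $\gamma$. A seed lies in the region of at most one vertex of depth $i$. Hence

$$
\mathbb E[I_i]\ge\gamma\big(a\,\mathbb E[I_{i-1}]-\mathbb E[b_i]\big).
$$

By (10), it follows that $\mathbb E[I_{r-1}]\ge1-2\,\mathbb E[B]/a$.

Call a vertex of depth $r-1$ *exposed* if all switches on its path from the root are dead. Let $J\ge I_{r-1}$ count the exposed vertices. This is a generation size of a branching process with offspring mean in $[1,1+1/r]$ and variance at most $2$. So $\mathbb E[J^2]\le15r$, and $\mathbb E[J;\,J>a]\le15r/a\le1/4$. Therefore

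$$
\mathbb E[I_{r-1};\,J\le a]\ge\frac34-\frac{2\,\mathbb E[B]}a. \tag{11}
$$

*Step 2: their leaves are rarely reached.* During the first $r-1$ rounds, a leaf hub below an intact vertex of depth $r-1$ can be activated only from layer $L$ of a dead switch.

A node in layer $L$ of a dead switch can itself be activated only by a seed inside that switch. Given the past, each such seed reaches at most one new node of layer $L$ in expectation. So at most $\mathbb E[B]$ of these nodes become active in expectation.

Let $K$ count the live edges from these active nodes to leaf hubs below exposed vertices. Condition on the internal edges of all switches, which determine the exposed vertices. The edges leaving a node of layer $L$ are independent of whether that node becomes active. When $J\le a$, there are at most $a^2$ leaf hubs below exposed vertices, and each edge to them has probability $a^{-2}$. Thus

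$$
\mathbb E[K;\,J\le a]\le\mathbb E[B]. \tag{12}
$$

At least $aI_{r-1}-K$ leaf hubs are inactive before the last round.

*Step 3: the last batch must pay for them.* Suppose that $B<a^2$ and that the last batch omits an inactive leaf hub. With positive probability this hub stays inactive.

Each seed accounts for at most $1+a(L+1)M$ active nodes outside the groups of active leaf hubs. The number of active nodes would then be at most

$$
(a^r-1)P+a^2\big(1+a(L+1)M\big)<\eta,
$$

which contradicts feasibility.

So either $B\ge a^2$, or the last batch contains every inactive leaf hub. On the event $J\le a$, both cases give $B\ge aI_{r-1}-K$. By (11) and (12),

$$
\mathbb E[B]\ge\frac{3a}4-3\,\mathbb E[B].
$$

Hence $\mathbb E[B]\ge3a/16=\frac3{16}\eta^{1/(r+42)}$. ∎
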